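\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\ci}{\mathbf{i}}
\newcommand{\cj}{\mathbf{j}}
\newcommand{\ck}{\mathbf{k}}
\newcommand{\Ci}{\bbC_{\ci}}
\newcommand{\T}{{\sf T}}
\newcommand{\kL}{k_{\rm L}}
\newcommand{\kR}{k_{\rm R}}
\newcommand{\tL}{t_{\rm L}}
\newcommand{\tR}{t_{\rm R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
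\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On the Kruskal ranks of quaternion Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flores, Flamant and Le Bihan proved that a quaternion Hankel matrix has equal left and right ranks.
We show that this equality fails for Kruskal ranks, and we determine by how much.
Two nonnegative integers $\kL,\kR$ are the left and right Kruskal ranks of an infinite quaternion Hankel matrix if and only if $\kR\le \kL(\kL+3)/2$ and $\kL\le \kR(\kR+3)/2$.
Thus, switching from a left linear recurrence with $t$ terms to a right one, of any order, takes exactly $\binom{t+1}{2}$ terms in the worst case.
We also treat double-sided recurrences.
For order $S\geq2$ the largest Hankel rank is $4S$, and for $t\ge3$ terms a one-sided recurrence takes exactly $\binom{t+3}{4}$ terms in the worst case.
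\end{abstract}

\end{frontmatter}

\section{Introduction}

Hankel matrices turn the Linear Recurrence Relations (LRRs) of a sequence into linear dependencies between columns.
To a quaternion sequence $h=\{h_n\}_{n\ge1}$ one associates the infinite matrix
\begin{equation*}
\bfH_\infty=\begin{bmatrix} h_1&h_2&h_3&\cdots\\ h_2&h_3&h_4&\cdots\\ \vdots&\vdots&\vdots&\ddots\end{bmatrix}.
\end{equation*}
A left dependency between its columns is a left LRR $\sum_s p_sh_{n+s}=0$, and a right dependency is a right LRR $\sum_s h_{n+s}p_s=0$.
Flores, Flamant and Le Bihan recently showed that the rank does not depend on the side.

\begin{theorem}[{\cite[Lemma 7 and Theorem 15]{FFL}}]\label{thm:FFL}
Every quaternion Hankel matrix has equal left and right ranks.
If $\bfH_\infty$ has finite rank $S$, then $S$ is both the least order of a left LRR of $h$ and the least order of a right LRR of $h$.
\end{theorem}

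A second measure of the size of an LRR is its number of terms, which governs the cost of generating each new sample.
The matching matrix invariant is the Kruskal rank \cite{Kruskal}, the largest $k$ such that any $k$ columns are independent.
Its left and right versions $\kL$ and $\kR$ were introduced in \cite[Definition 2.8]{FLMZ} to study the uniqueness of quaternion tensor decompositions.
For $\bfH_\infty$, the numbers $\kL+1$ and $\kR+1$ are the least numbers of terms of a left and of a right LRR.

Two questions are raised in \cite[Section 4]{FFL}: how to switch from left to right LRRs, and what remains of the rank results for double-sided LRRs, whose terms have the form $\mu h_n\nu$.
There are methods for solving one-sided recurrences \cite{CV}, for passing between left and right zeros of a polynomial \cite{Bolotnikov}, and for passing between left and right polynomial fractions \cite{Sebek}.
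We know of no lower bound on the number of terms that a change of side requires, and of no sharp rank bound for double-sided LRRs.

This paper determines how far Theorem \ref{thm:FFL} extends in both directions.
Theorem \ref{thm:main} shows that the pairs of Kruskal ranks of the matrices $\bfH_\infty$ of finite rank are exactly the pairs of nonnegative integers with
\begin{equation}\label{eq:region}
\kR\le\frac{\kL(\kL+3)}{2}\quad\text{and}\quad \kL\le\frac{\kR(\kR+3)}{2}.
\end{equation}
For instance, some sequence has a left LRR with $10$ terms and no right LRR, of any order, with fewer than $55$ terms.
For double-sided LRRs, Theorem \ref{thm:double} shows that the largest rank is $4S$ when the order is $S\ge2$, and that the largest Kruskal rank is $\binom{t+3}4-1$ when there are $t\ge3$ terms.

The upper bounds follow from classical determinant identities.
The work lies in the lower bounds, which must exclude sparse recurrences of arbitrarily high order.
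We reduce them to lower bounds on the number of terms in the multiples of a commutative polynomial.
Such multiples are studied algorithmically in \cite{GRT}, and lower bounds in several variables appear in \cite{FSTW,DKW}.
Our main tool, Proposition \ref{prop:transfer}, carries such a bound from several variables to one.
Its proof is in the spirit of Ritt's division theorem for exponential sums \cite{Ritt}.

Section \ref{sec:prelim} sets up the polynomial language.
Section \ref{sec:main} proves the characterization \eqref{eq:region}, and Section \ref{sec:double} treats double-sided LRRs.
Section \ref{sec:discussion} discusses finite matrices and the limits of the method.

\section{Preliminaries}\label{sec:prelim}

Let $\bbH$ denote the quaternions, with basis $1,\ci,\cj,\ck$, and let $\Ci=\bbR\oplus\ci\bbR$.
The complex adjoint \cite{Zhang} identifies $\bbH$ with a real subalgebra of $\bbC^{2\times2}$.
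Under this identification, $1,\ci,\cj,\ck$ is a complex basis of $\bbC^{2\times 2}$ and $\det q=\overline qq$.
Elements of $\bbC$, whose imaginary unit we write $\iota$, act as scalars on these matrices.

All polynomial variables are central.
The \emph{weight} of a polynomial is its number of nonzero terms.
For $P=\sum_sp_sx^s\in\bbH[x]$, the polynomial $\det P=\overline PP$ is real, and it is nonzero if $P$ is.
For $\lambda\in\bbC$ we set $P(\lambda)=\sum_s\lambda^sp_s\in\bbC^{2\times2}$.
This matrix is zero exactly when the four real components of $P$ vanish at $\lambda$.

Polynomials act on sequences on the left and on the right by
\begin{equation*}
(P\cdot h)_n=\sum_sp_sh_{n+s}\quad\text{and}\quad (h\cdot P)_n=\sum_sh_{n+s}p_s .
\end{equation*}
These two module actions commute, and they agree when $P$ is real.
We also use them for polynomials and sequences over $\bbC^{2\times2}$.

\begin{definition}[LRRs and Kruskal ranks]
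A left (respectively right) LRR of $h$ is a nonzero $P\in\bbH[x]$ with $P\cdot h=0$ (respectively $h\cdot P=0$).
Its order is $\deg P$.
We write $\tL(h)$ and $\tR(h)$ for the least weights of a left and of a right LRR.
The Kruskal ranks of $\bfH_\infty$ are then $\kL=\tL(h)-1$ and $\kR=\tR(h)-1$.
They are finite exactly when $\rank(\bfH_\infty)$ is finite.
\end{definition}

A property holds for \emph{very general} $\theta\in\bbR^p$ if it holds outside the zero sets of countably many nonzero polynomials in $\bbC[\theta]$.
It then holds almost everywhere.
A quaternion parameter counts as four real ones.
Let $\bbK$ be the algebraically closed field of Puiseux series in $\varepsilon$ over $\bbC$, with valuation $\val(\varepsilon)=1$.

\begin{remark}[Specialization]\label{rk:spec}
To show that a polynomial in $\bbC[\theta]$ is nonzero, it suffices to find one point of $\bbK^p$ where it does not vanish.
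For this purpose, a quaternion parameter may be replaced by any matrix in $\bbK^{2\times2}$.
In particular, a matrix that depends polynomially on $\theta$ and is injective at one such point is injective for very general $\theta$, as one sees from a maximal minor.
Countably many conditions can be imposed together, each with its own specialization.
\end{remark}

\begin{definition}[Sparsest multiple, dominant exponents]
For a nonzero $f\in\bbC[y_1,\dots,y_m]$, let $\ell(f)$ be the least weight of a nonzero multiple of $f$.
An exponent $a$ of a polynomial $\sum_af_ay^a$ over $\bbK$ is dominant at $w\in\bbR^m$ if it is the unique maximizer of $a\cdot w-\val(f_a)$.
It is dominant if this holds for some $w$.
\end{definition}

Allowing Laurent multiples does not change $\ell(f)$.
For a finite set $C$ of nonnegative integers, every exponent $c$ of $\sum_{c\in C}\varepsilon^{c^2}x^c$ is dominant, at $w=2c$.
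Part 1 of the next lemma is the standard Newton polytope argument, in its tropical form; see \cite{MS} for background.
The use of very general parameters to handle all degrees at once is as in \cite{DKW}.

\begin{lemma}\label{lem:dominant}
The following statements hold.
\begin{enumerate}
\item If $f\in\bbK[y_1,\dots,y_m]$ has $k$ dominant exponents, then every nonzero multiple of $f$ has weight at least $k$.
\item Let the coefficients of $f_\theta$ lie in $\bbC[\theta]$. If some specialization over $\bbK$ has $k\geq1$ dominant exponents, then $\ell(f_\theta)\ge k$ for very general $\theta$.
\item Let $(p_1,\dots,p_t)\in\bbH^t$ be very general. For all distinct integers $d_1,\dots,d_t\ge0$ and all nonzero $Q\in\bbH[x]$, the product $Q\sum_ip_ix^{d_i}$ has weight at least $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $u\ne0$.
Each dominant exponent $a$ of $f$ is dominant on a nonempty open set.
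Choose $w_a$ in this set, away from finitely many hyperplanes, so that $u$ has an exponent $b_a$ dominant at $w_a$.
By the ultrametric inequality, $a+b_a$ is an exponent of $fu$ and is dominant at $w_a$.
For $a\ne a'$ we have
\begin{equation*}
(a-a')\cdot(w_a-w_{a'})>0\quad\text{and}\quad (b_a-b_{a'})\cdot(w_a-w_{a'})\ge0 .
\end{equation*}
Hence the $k$ exponents $a+b_a$ are distinct.

2. Fix a bound on $\deg u$ and a set $T$ of $k-1$ exponents.
Consider the linear map sending $u$ to the coefficients of $f_\theta u$ outside $T$.
By part 1 it is injective at the given specialization.
There are countably many such maps, so Remark \ref{rk:spec} applies.

3. For each choice of the $d_i$, argue as in part 2, letting $Q$ have matrix coefficients.
Use the specialization $p_i=\varepsilon^{d_i^2}I$ and apply part 1 to each entry of the product.
\end{proof}

\section{The left and right Kruskal ranks of quaternion Hankel matrices}\label{sec:main}

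We begin with the upper bound.
It uses the real polynomial $\overline PP$, a device that goes back at least to Niven \cite{Niven}.

\begin{proposition}\label{prop:upper}
If $h$ has a left LRR of weight $t$, then $\tR(h)\le\binom{t+1}2$.
\end{proposition}
\begin{proof}
If $P\cdot h=0$, then $(\overline PP)\cdot h=0$.
Since $\overline PP$ is real and nonzero, it is also a right LRR.
Each of its exponents is a sum of two exponents of $P$.
\end{proof}

A right LRR may have nonreal coefficients, adapted to the initial values of $h$.
The following condition on the roots of $\det P$ ensures that this freedom does not help.

\begin{definition}
Let $k\ge1$.
A finite set $Z\subset\bbC^*$ is $k$-rigid if every nonzero polynomial in $\bbC[x]$ of weight at most $k$ is nonzero at more than $k$ points of $Z$.
\end{definition}

\begin{lemma}\label{lem:initial}
Let $P\in\bbH[x]$ have degree $S\geq 1$, and suppose that the set $Z$ of nonzero roots of $\det P$ is $k$-rigid.
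Let $h$ be the solution of $P\cdot h=0$ with very general initial values $(h_1,\dots,h_S)$.
Then the left LRRs of $h$ are the nonzero products $QP$, and $\tR(h)>k$.
\end{lemma}
\begin{proof}
The leading coefficient of $P$ is invertible.
So the solutions over $\bbH$, or over $\bbC^{2\times2}$, are parametrized linearly by their first $S$ values.

For the initial values $(0,\dots,0,1)$, the map $R\mapsto((R\cdot h)_n)_{n\le S}$ is injective on polynomials of degree less than $S$, since it is triangular.
By Remark \ref{rk:spec}, a very general solution has no left LRR of order less than $S$.
Euclidean division by $P$ gives the first claim.

Now fix a set $T$ of $k$ exponents.
The sequence $h\cdot R$ is again a solution, so it is determined by its first $S$ values.
By Remark \ref{rk:spec}, it suffices to find one solution $h$ over $\bbC^{2\times2}$ for which $R\mapsto h\cdot R$ is injective on matrix polynomials supported on $T$.

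By rigidity, the matrix $[\lambda^s]_{\lambda\in Z,\,s\in T}$ has rank $k$, and it keeps this rank after any $k$ rows are deleted.
Hence there are disjoint sets $Z_1,Z_2\subset Z$, each indexing an invertible $k\times k$ submatrix.
For $\lambda\in Z$, choose a nonzero $u_\lambda\in\bbC^2$ with $P(\lambda)u_\lambda=0$.
With $e_1,e_2$ the standard basis of $\bbC^2$, set
\begin{equation*}
h_n=\sum_{\lambda\in Z_1}\lambda^nu_\lambda e_1^\T+\sum_{\lambda\in Z_2}\lambda^nu_\lambda e_2^\T .
\end{equation*}
Then $P\cdot h=0$.
Suppose that $h\cdot R=0$ with $R$ supported on $T$.
Geometric sequences with distinct nonzero ratios are independent, so $e_j^\T R(\lambda)=0$ for all $\lambda\in Z_j$.
By the choice of $Z_j$, row $j$ of $R$ is zero for $j=1,2$.
\end{proof}

We give two sources of rigid sets.
The first starts from a polynomial in one variable.

\begin{lemma}\label{lem:interleave}
Let $f\in\bbC[x]$ have simple nonzero roots, let $1\le k<\ell(f)$, and let $E=k(k+1)$.
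Then the roots of $f(x^E)$ form a $k$-rigid set.
\end{lemma}
\begin{proof}
Suppose that $R\ne0$ has weight at most $k$ and is nonzero at no more than $k$ of these roots.
Write $R=\sum_{c=0}^{E-1}x^cR_c(x^E)$, where at most $k$ of the $R_c$ are nonzero.
Let $f(\mu)=0$, $\lambda^E=\mu$ and $\zeta=e^{2\pi\iota/E}$.
Split $0\le j<E$ into $k+1$ blocks of $k$ consecutive integers.
On one of the blocks,
\begin{equation*}
R(\lambda\zeta^j)=\sum_c\zeta^{jc}\lambda^cR_c(\mu)=0 .
\end{equation*}
This Vandermonde system gives $R_c(\mu)=0$ for all $c$.
Therefore $f$ divides every $R_c$, which contradicts $k<\ell(f)$.
\end{proof}

The second source is a polynomial in several variables, restricted to a monomial curve.
Products of vectors are taken entrywise, so that $sx^d=(s_1x^{d_1},\dots,s_mx^{d_m})$.
We write $\bbT$ for the unit circle.
The proof uses the classical method of twisting an exponential sum by characters, whose relation to amoebas is developed in \cite{FGS}.

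\begin{proposition}\label{prop:transfer}
Let $f\in\bbC[y_1,\dots,y_m]$ be irreducible and let $2\le k<\ell(f)$.
Let $\alpha_1,\dots,\alpha_m>0$ be linearly independent over $\bbQ$, and put $d(M)=(\lfloor M\alpha_1\rfloor,\dots,\lfloor M\alpha_m\rfloor)$.
There is a nonempty open set $U\subset\bbR_{>0}^m$ such that, for each $s\in U$, the nonzero roots of $f(sx^{d(M)})$ form a $k$-rigid set for all large integers $M$.
\end{proposition}
\begin{proof}
Since $\ell(f)\ge3$, we have $m\ge2$, and the zero set $V$ of $f$ in $(\bbC^*)^m$ is nonempty.
As $f$ is irreducible, it divides every Laurent polynomial that vanishes on a nonempty open piece of $V$, for the usual topology.
Assuming that rigidity fails, we will produce such a Laurent polynomial of weight at most $k$.

\smallskip
\emph{Step 1. Choice of $U$.}
Let $U$ be the interior of $\{(|y_1|,\dots,|y_m|) : y\in V\}$.
We recall why it is nonempty.
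Near a smooth point, in logarithmic coordinates and after reordering, $V$ is a graph $u_m=\psi(u')$ with $u'\in\bbC^{m-1}$.
If a partial derivative of $\psi$ is nonreal at some point, then $u'\mapsto(\re u',\re\psi(u'))$ is a submersion there, and $U\ne\emptyset$.

Otherwise these holomorphic derivatives are real, hence constant, and $\psi(u')=c+\gamma\cdot u'$.
Group the terms of $f$ by the value of $a'+a_m\gamma$, where $a=(a',a_m)$ is the exponent.
Each group vanishes on the graph, so it is a multiple of $f$.
Its exponents are collinear, so it is a monomial times a product of binomials.
Then $f$ divides a binomial, contrary to $\ell(f)\ge3$.

Fix $s\in U$.
Replacing $f(y)$ by $f(sy)$, we may assume that $s=\mathbf 1=(1,\dots,1)$.

\smallskip
\emph{Step 2. An exponential sum.}
For $\omega\in(\bbC^*)^m$ put $\Phi_\omega(z)=f(\omega e^{\alpha z})$, and let $\Phi=\Phi_{\mathbf 1}$.
None of these functions is identically zero, because the frequencies $a\cdot\alpha$ are distinct.

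Let $\Gamma\subset\bbR$ be a finitely generated group containing the $\alpha_i$, and let $\xi:\Gamma\to\bbT$ be a character.
By Kronecker's approximation theorem, there are reals $\tau_j\to+\infty$ with $e^{\iota\beta\tau_j}\to\xi(\beta)$ for all $\beta\in\Gamma$.
With $\omega=\xi(\alpha)$, it follows that $\Phi(z+\iota\tau_j)\to\Phi_\omega(z)$ locally uniformly.
Hurwitz's theorem then gives
\begin{equation}\label{eq:hurwitz}
\Phi_\omega(z)=0\ \Longrightarrow\ \text{there are } z_j\to z \text{ with } \Phi(z_j+\iota\tau_j)=0\text{ for large } j.
\end{equation}
Choose a bounded open interval $I\ni0$ such that $e^{\alpha\rho}\in U$ for $\rho\in I$.
Every $\rho\in I$ is a zero of some $\Phi_\omega$ with $\omega\in\bbT^m$.
By \eqref{eq:hurwitz}, every $\rho\in I$ is a limit of real parts of zeros of $\Phi$.

\smallskip
\emph{Step 3. A limit of sparse polynomials.}
Suppose that rigidity fails for infinitely many $M$.
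For these $M$, choose $R_M\ne0$ of weight at most $k$ that vanishes at all but at most $k$ nonzero roots of $f(x^{d(M)})$.
We pass to subsequences freely.
Write
\begin{equation*}
R_M(e^{z/M})=\sum_{i=1}^{k'}c_{i,M}\,e^{\beta_{i,M}z},
\end{equation*}
with $k'\le k$ fixed, nonzero coefficients and distinct real frequencies.
We may assume that each difference $\beta_{i,M}-\beta_{j,M}$ converges in $[-\infty,+\infty]$.
Put $i$ and $j$ in the same class when the limit is finite.

Write the sum over a class $C$ as $\gamma_{C}e^{b_{C}z}\Psi_{C,M}(z)$.
Here $b_C$ is one of the frequencies of the class, and $\gamma_C>0$ is chosen so that the vector of derivatives of $\Psi_{C,M}$ at $0$, of orders $0,\dots,|C|-1$, has norm one.
Both $b_C$ and $\gamma_C$ depend on $M$.
We have
\begin{equation*}
\prod_{i\in C}\Big(\frac{d}{dz}-(\beta_{i,M}-b_C)\Big)\Psi_{C,M}=0 .
\end{equation*}
Along a subsequence, the coefficients and the initial data of this equation converge.
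So $\Psi_{C,M}$ converges locally uniformly on $\bbC$ to a nonzero solution of the limit equation.
This limit is a sum of at most $|C|$ exponentials, with real frequencies and polynomial coefficients.

For two classes $C\ne C'$ and real $\rho$, we can write
\begin{equation*}
\frac{\gamma_Ce^{b_C\rho}}{\gamma_{C'}e^{b_{C'}\rho}}=e^{(b_C-b_{C'})(\rho-\rho_{CC'})},\qquad\text{where } |b_C-b_{C'}|\to\infty .
\end{equation*}
We may assume that each real number $\rho_{CC'}$ converges in $[-\infty,+\infty]$.
Choose a nonempty open interval $J\subset I$ whose closure avoids these finitely many limits.
Each ratio above then tends to $0$ or to $\infty$ uniformly on $J$, so one class $C$ dominates all the others.
Let $\Psi$ be the limit of $\Psi_{C,M}$ for this class.
On the strip $\Omega=J+\iota\bbR$,
\begin{equation}\label{eq:limit}
\gamma_C^{-1}e^{-b_Cz}R_M(e^{z/M})\longrightarrow\Psi(z)\quad\text{locally uniformly}.
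\end{equation}

We claim that $\Psi$ vanishes at all but at most $k$ zeros of $\Phi$ in $\Omega$.
Indeed, suppose that there are $k+1$ exceptions.
Since $f(e^{d(M)z/M})\to\Phi(z)$ locally uniformly, each exception is a limit of zeros of $f(e^{d(M)z/M})$.
For large $M$, the map $z\mapsto e^{z/M}$ sends these zeros to $k+1$ distinct nonzero roots of $f(x^{d(M)})$.
By \eqref{eq:limit}, $R_M$ is nonzero at all of them, contrary to its choice.

\smallskip
\emph{Step 4. Back to several variables.}
Write $\Psi=\sum_{i=0}^Dz^i\Psi_i(z)$, where each $\Psi_i$ is an exponential sum with real frequencies and is therefore bounded on $\Omega$.
Let $\Psi_D=\sum_{\beta\in B}c_\beta e^{\beta z}$, with all $c_\beta\ne0$ and $1\le|B|\le k$.
Multiplying $\Psi$ by an exponential, we may assume that $0\in B$.
Let $\Gamma_0$ be the group generated by the $\alpha_i$, and $\Gamma$ the group generated by $\Gamma_0$ and $B$.

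Let $\omega\in\bbT^m$ and $z\in\Omega$ satisfy $\Phi_\omega(z)=0$.
The character $\alpha_i\mapsto\omega_i$ of $\Gamma_0$ extends to $\Gamma$.
Take any extension $\xi$ and apply \eqref{eq:hurwitz}.
By Step 3, $\Psi(z_j+\iota\tau_j)=0$ for large $j$.
Dividing by $(\iota\tau_j)^D$ and letting $j\to\infty$ gives
\begin{equation*}
\sum_{\beta\in B}c_\beta\,\xi(\beta)\,e^{\beta z}=0 .
\end{equation*}
The extensions $\xi$ form a coset of the compact character group of $\Gamma/\Gamma_0$.
Averaging over it removes exactly the terms with $\beta\notin\Gamma_0$.
Define
\begin{equation*}
g(y)=\sum_{a\in\mathbb Z^m,\ a\cdot\alpha\in B}c_{a\cdot\alpha}\,y^a .
\end{equation*}
This Laurent polynomial has weight at most $k$, and it is nonzero since $0\in B$.
We have shown that
\begin{equation}\label{eq:torus}
\omega\in\bbT^m,\ z\in\Omega,\ f(\omega e^{\alpha z})=0\quad\Longrightarrow\quad g(\omega e^{\alpha z})=0 .
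\end{equation}

\emph{Step 5. Conclusion.}
By Step 2, $\Phi$ has a zero $z_0\in\Omega$.
Take a closed disc $\Delta\subset\Omega$ centred at $z_0$ with no zero of $\Phi$ on its boundary.
For $\omega$ in a small ball of $\bbC^m$ around $\mathbf 1$ and for every integer $p\ge1$, the integral
\begin{equation*}
\frac1{2\pi\iota}\oint_{\partial\Delta}g(\omega e^{\alpha z})^p\,\frac{\Phi_\omega'(z)}{\Phi_\omega(z)}\,dz
\end{equation*}
is holomorphic in $\omega$.
It is the $p$-th power sum of the values of $g(\omega e^{\alpha z})$ at the zeros of $\Phi_\omega$ in $\Delta$.
By \eqref{eq:torus} it vanishes for $\omega\in\bbT^m$, hence on the whole ball.
All power sums being zero, all these values are zero.

Now let $y\in V$ be close to $e^{\alpha z_0}$, and take $\omega=ye^{-\alpha z_0}$.
Then $\Phi_\omega(z_0)=f(y)=0$, so $g(y)=0$.
Thus $f$ divides $g$, which contradicts $k<\ell(f)$.
\end{proof}

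It remains to find quaternion polynomials whose determinant has a prescribed value of $\ell$.
The supports below are of the kind used to show that the sumset of a $t$-element set can have any size from $2t-1$ to $\binom{t+1}2$ \cite{Nathanson}.

\begin{lemma}\label{lem:family}
Let $t\ge2$ and $2t-1\le t'\le\binom{t+1}2$.
There are $r\ge0$ and a set of $t$ monomials in $y_0,\dots,y_r$ with the following property.
If $\mathcal P$ is a combination of these monomials with very general quaternion coefficients, then $f=\det\mathcal P$ has weight $t'$ and $\ell(f)=t'$.
Moreover, $f$ has simple nonzero roots if $r=0$, and $f$ is irreducible over $\bbC$ if $r\ge1$.
\end{lemma}
\begin{proof}
As $b$ runs from $n+1$ to $2n+1$, the number $\binom{n+2}2-b$ takes all values from $\binom{n+1}2$ down to $\binom n2$.
Since $0\le\binom{t+1}2-t'\le\binom{t-1}2$, we can choose integers $n,b$ with
\begin{equation*}
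0\le n\le t-2,\qquad n+1\le b\le2n+1,\qquad t'=\binom{t+1}2-\binom{n+2}2+b .
\end{equation*}
Put $r=t-n-2$ and $A=\{0,\dots,n\}\cup\{b\}$, so that $A+A=\{0,\dots,b+n\}\cup\{2b\}$.
Let
\begin{equation*}
\mathcal P=P_0(y_0)+\sum_{i=1}^rq_iy_i,\qquad P_0=\sum_{a\in A}p_ay_0^a .
\end{equation*}
The possible monomials of $f$ are $y_0^c$ with $c\in A+A$, then $y_0^ay_i$ with $a\in A$ and $1\le i\le r$, and $y_iy_j$ with $1\le i\le j\le r$.
Their number is $(b+n+2)+r(n+2)+\binom{r+1}2=t'$.
By Lemma \ref{lem:dominant}, the first claim follows if all of them are dominant in one specialization.

Let $N=\sum_{c\in A+A}\varepsilon^{c^2}y_0^c$ and $B=\sum_{a\in A}\varepsilon^{(a+b)^2}y_0^a$.
All exponents of $N$ and of $B$ are dominant.
The polynomial $y_0^bB-N$ has degree $b-1\le2n$, so it factors over $\bbK$ as $C_1C_2$ with $\deg C_1,\deg C_2\le n$.
Specialize
\begin{equation*}
P_0=\begin{bmatrix}B&C_1\\C_2&y_0^b\end{bmatrix},\qquad q_i=\begin{bmatrix}\eta_i^2+\delta&\eta_i\\\eta_i&1\end{bmatrix}.
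\end{equation*}
With $B_i=B+(\eta_i^2+\delta)y_0^b-\eta_i(C_1+C_2)$, this gives
\begin{equation*}
f=N+\sum_iB_iy_i+\sum_{i<j}\big((\eta_i-\eta_j)^2+2\delta\big)y_iy_j+\delta\sum_iy_i^2 .
\end{equation*}
First take $\delta=0$.
Choose distinct $\eta_i\in\bbK$ of such large valuation that the coefficients of each $B_i$ have the same valuations as those of $B$.
Every monomial of $f$ is then dominant:
\begin{itemize}
\item for $y_0^c$, choose $w_0$ at which $c$ is dominant in $N$, and the other $w_j$ very negative;
\item for $y_0^ay_i$, choose $w_0$ at which $a$ is dominant in $B$, then $w_i$ large, then the other $w_j$ very negative;
\item for $y_iy_j$ with $i<j$, choose $w_i=w_j$ large and the other coordinates zero.
\end{itemize}
These finitely many strict inequalities persist for $\delta\ne0$ of large valuation.
Then $y_i^2$ is dominant too, for $w_i$ large.
This proves the first claim.

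For the second claim, specialize instead
\begin{equation*}
P_0=\begin{bmatrix}0&y_0^b-1\\y_0^b+1&0\end{bmatrix},
\end{equation*}
with $q_1=I$ if $r\ge1$.
If $r=0$, then $f=1-y_0^{2b}$, so a very general $f$ has $2b$ distinct nonzero roots.
If $r\ge1$, then $f(y_0,y_1,0,\dots,0)$ has discriminant $4(y_0^{2b}-1)$ with respect to $y_1$.
For very general coefficients, this discriminant therefore has degree $2b$ and simple roots, so it is not a square.
Now $f$ is quadratic in $y_1$ with constant leading coefficient $|q_1|^2\ne0$.
In a nontrivial factorization, both factors would be linear in $y_1$, and the discriminant would be a square.
Hence $f$ is irreducible.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Two nonnegative integers $\kL,\kR$ are the left and right Kruskal ranks of an infinite quaternion Hankel matrix if and only if
\begin{equation*}
\kR\le\frac{\kL(\kL+3)}{2}\quad\text{and}\quad \kL\le\frac{\kR(\kR+3)}{2}.
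\end{equation*}
\end{theorem}
\begin{proof}
Put $t=\kL+1$ and $t'=\kR+1$.
The inequalities become $t'\le\binom{t+1}2$ and $t\le\binom{t'+1}2$.
Conjugating a sequence exchanges $\tL$ and $\tR$, so both are necessary by Proposition \ref{prop:upper}.
For the converse, we may likewise assume that $t\le t'\le\binom{t+1}2$.
The zero sequence settles $t=1$.
For $t\ge2$, we construct $P\in\bbH[x]$ such that
\begin{enumerate}
\item[(i)] $P$ has weight $t$, and every nonzero $QP$ has weight at least $t$;
\item[(ii)] some nonzero $QP$ is real and has weight at most $t'$;
\item[(iii)] the nonzero roots of $\det P$ form a $(t'-1)$-rigid set.
\end{enumerate}
Lemma \ref{lem:initial} then gives a sequence with $\tL(h)=t$ and $\tR(h)=t'$.
Let $E=t'(t'-1)$.

Case 1. Assume $t'\le2t-1$.
Choose $\mu_1,\dots,\mu_{t-1}\in\Ci\cong\bbC$, exactly $t'-t$ of them nonreal, whose real parts and nonzero imaginary parts are algebraically independent over $\bbQ$.
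The $\mu_j$ and their conjugates make up $t'-1$ distinct, algebraically independent numbers.
Let $f$ be the monic real polynomial with these simple roots, and let $p=\prod_j(x-\mu_j)$.
A generalized Vandermonde determinant in algebraically independent numbers is nonzero, so $\ell(p)=t$ and $\ell(f)=t'$.

Take $P=p(x^E)$.
Then $f(x^E)$ gives (ii).
It has the same roots as $\det P$, so Lemma \ref{lem:interleave} gives (iii).
For (i), write $Q=\sum_{c=0}^{E-1}x^c\big(Q_c(x^E)+\cj Q_c'(x^E)\big)$ with $Q_c,Q'_c\in\Ci[x]$.
The weight of $QP$ is at least that of each $Q_cp$ and of each $Q'_cp$, hence at least $t$.

In the remaining cases $t'>2t-1$.
Take $r$, $\mathcal P$ and $f$ from Lemma \ref{lem:family}, with coefficients that are also very general in the sense of part 3 of Lemma \ref{lem:dominant}.

Case 2. Assume $r=0$.
Take $P=\mathcal P(x^E)$, so that $\overline PP=f(x^E)$.
Then (i) and (ii) hold, and Lemma \ref{lem:interleave} gives (iii).

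Case 3. Assume $r\ge1$.
Apply Proposition \ref{prop:transfer} to $f$, with $k=t'-1$ and any admissible $\alpha$.
The coefficients of $\mathcal P(sy)$ are polynomials in $s$.
They meet the countably many nonvanishing conditions behind part 3 of Lemma \ref{lem:dominant} at $s=\mathbf 1$, hence for very general $s$.
Choose such an $s$ in $U$, and take $P=\mathcal P(sx^{d(M)})$ with $M$ large.
The $t$ exponents of $P$ are distinct because the $\alpha_i$ are independent over $\bbQ$, so (i) holds.
Finally, $\overline PP=f(sx^{d(M)})$ gives (ii) and (iii).
\end{proof}

The same pairs occur for finite matrices, whose Kruskal ranks are defined in the same way.

\begin{corollary}\label{cor:finite}
Let $(\kL,\kR)$ be nonnegative integers satisfying \eqref{eq:region}.
For all large $F$ and $G$, they are the left and right Kruskal ranks of a Hankel matrix in $\bbH^{F\times G}$.
\end{corollary}
\begin{proof}
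Take $\bfH_\infty$ from Theorem \ref{thm:main}, and let $S$ be its rank.
By Theorem \ref{thm:FFL}, $h$ has a right LRR of order $S$.
Every $R\cdot h$ satisfies this LRR, so it vanishes as soon as its first $S$ entries do.
The same holds for $h\cdot R$.
Keeping $F\ge S$ rows therefore preserves all dependencies between columns and creates none.
It remains to take $G$ larger than the orders of a left and a right LRR of least weight.
\end{proof}

\section{The ranks of Hankel matrices generated by double-sided LRRs}\label{sec:double}

A \emph{double-sided LRR} of weight $t$ is a relation
\begin{equation}\label{eq:double}
\sum_{i=0}^{t-1}\mu_ih_{n+d_i}\nu_i=0\qquad(n\ge1),
\end{equation}
with nonzero $\mu_i,\nu_i\in\bbH$ and distinct integers $d_i\ge0$.
Its order is $S=\max_id_i$.
Solving for $h_{n+S}$ gives the form proposed in \cite[Section 4]{FFL}.
We associate to \eqref{eq:double} the $4\times4$ real matrix $L(y)$ of the map
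\begin{equation*}
X\longmapsto\sum_{i=0}^{t-1}y_i\,\mu_iX\nu_i .
\end{equation*}

\begin{proposition}\label{prop:doubleupper}
If $h$ satisfies \eqref{eq:double}, then $\rank(\bfH_\infty)\le4S$ and $\tL(h),\tR(h)\le\binom{t+3}4$.
If $t=2$, these bounds improve to $2S$ and $3$.
\end{proposition}
\begin{proof}
The matrix polynomial $L(x^d)$ annihilates $h$, viewed as a sequence in $\bbR^4$.
Multiplying by the adjugate shows that the real polynomial $\det L(x^d)$ annihilates $h$.
It has degree $4S$, since the leading coefficient of $L(x^d)$ is invertible.
Its weight is at most $\binom{t+3}4$, since $\det L$ is a quartic form in $t$ variables.

If $t=2$, the relation reads $h_{n+d}=\mu h_n\nu$ for $n>S-d$, where $1\le d\le S$.
From $\nu^2=2\re(\nu)\nu-|\nu|^2$ we get $h_{n+2d}=2\re(\nu)\mu h_{n+d}-|\nu|^2\mu^2h_n$ for these $n$.
This is a left LRR of order $S+d\le 2S$ and weight at most $3$.
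The right case is symmetric.
\end{proof}

\begin{example}
The bounds for $t=2$ are attained with $S=1$.
Let $\mu\in\Ci$ have modulus one and not be a root of unity.
The sequence $h_n=\mu^{2n}+\cj$ never vanishes and satisfies $h_{n+1}=\mu h_n\mu$.
A relation $h_{n+d}=ch_n$ or $h_{n+d}=h_nc$ for all large $n$, with $d\geq1$, would force $\mu^{2d}=c=1$.
So $\tL(h)=\tR(h)=3$ and $\rank(\bfH_\infty)=2$.
\end{example}

The general bounds of Proposition \ref{prop:doubleupper} are attained as soon as three terms are allowed.

\begin{theorem}\label{thm:double}
The following statements hold.
\begin{enumerate}
\item For every $S\ge2$, some sequence satisfies a double-sided LRR of order $S$ and weight $3$ and has $\rank(\bfH_\infty)=4S$.
\item For every $t\ge3$, some sequence satisfies a double-sided LRR of weight $t$ and has $\kL=\kR=\binom{t+3}4-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Take
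\begin{equation*}
h_{n+S}=\ci h_{n+1}\ci+\cj h_n\cj,\qquad h_1=\dots=h_{S-1}=0,\quad h_S=1+\ci+\cj+\ck .
\end{equation*}
The real components of $h$ along $1,\ci,\cj,\ck$ satisfy the respective LRRs
\begin{equation*}
x^S+x+1,\qquad x^S+x-1,\qquad x^S-x+1,\qquad x^S-x-1 .
\end{equation*}
These are their minimal polynomials, because each component starts with $(0,\dots,0,1)$.
They are pairwise coprime: none vanishes at $0$, and the sum or the difference of any two is a monomial.
By the Chinese remainder theorem, each component of $h$ can be isolated by applying a real polynomial.
Real polynomials are central, so a left LRR $R$ of $h$ annihilates each component.
Each real component of $R$ is then divisible by all four polynomials, and $\deg R\ge4S$.
Theorem \ref{thm:FFL} and Proposition \ref{prop:doubleupper} conclude.

2. Take very general $\mu_i,\nu_i$, and define the forms
\begin{equation*}
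f=\det L(y),\qquad X(y)=\adj(L(y))\,1\in\bbH[y],\qquad g=\det X(y).
\end{equation*}
They have degrees $4$, $3$ and $6$, and $L(y)X(y)=f(y)$.
We establish two facts by specialization.

First, $\ell(f|_{y_0=1})=\binom{t+3}4$.
Specialize $\mu_i=\diag(1,\varepsilon^{-2i})$ and $\nu_i=\diag(1,\varepsilon^{-i})$.
Then
\begin{equation*}
f=\prod_{c=0}^3\ \sum_{i=0}^{t-1}\varepsilon^{-ci}y_i .
\end{equation*}
Given indices $i_0\le i_1\le i_2\le i_3$, define $w$ by $w_0=0$ and $w_{i+1}-w_i=\frac12-\#\{c:i_c\le i\}$.
The sequence $i\mapsto w_i+ci$ increases strictly up to $i=i_c$ and decreases strictly afterwards.
So $y_{i_c}$ is dominant at $w$ in factor $c$, and $y_{i_0}y_{i_1}y_{i_2}y_{i_3}$ is dominant at $w$ in $f$.
This remains true after setting $y_0=1$, since $w_0=0$.
Lemma \ref{lem:dominant} gives the first fact.

Second, $f$ is irreducible over $\bbC$ and does not divide $g$.
Irreducibility of a quartic form is a Zariski open condition.
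So is the injectivity of $(u,c)\mapsto uf-cg$, for quadratic forms $u$ and scalars $c$.
One example therefore suffices.
Specialize
\begin{equation*}
\mu_0=\nu_0=I,\qquad \mu_1=\diag(1,3),\quad \nu_1=\diag(1,2),\qquad \mu_2=\nu_2=\begin{bmatrix}1&1\\1&1\end{bmatrix},
\end{equation*}
and set the other parameters to zero.
In the basis of matrix units, $L=y_0I+y_1\diag(1,2,3,6)+y_2\mathbf 1\mathbf 1^\T$.
Hence $f=p+y_2\,\partial p/\partial y_0$, where $p=\prod_{c\in\{1,2,3,6\}}(y_0+cy_1)$.
This is linear in $y_2$ with coprime coefficients, so it is irreducible.
Now let
\begin{equation*}
W=\begin{bmatrix}1/2&1/3\\1/4&1/7\end{bmatrix},
\end{equation*}
and take $y_0=y_1=1$, with $-1/y_2$ equal to the sum of the entries of $W$.
At this point $L$ is symmetric of rank $3$, with kernel spanned by $W$.
So $X$ is a nonzero multiple of $\operatorname{tr}(W)\,W$, which is invertible.
Thus $f=0$ and $g\ne0$ at this point, which proves the second fact.

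From now on, set $y_0=1$ and $m=t-1$.
By the second fact, the common zero set $Y\subset\bbC^m$ of $f$ and $g$ has dimension at most $m-2$.
For each integer vector $d$, the set $\{y\lambda^{-d}:y\in Y,\ \lambda\in\bbC^*\}$ therefore lies in a hypersurface.
So, for very general $s\in\bbR^m$, none of the curves $\lambda\mapsto s\lambda^d$ meets $Y$.

Apply Proposition \ref{prop:transfer} to $f$ with $k=\binom{t+3}4-1$.
Choose such an $s$ in $U$, and let $d=d(M)$ with $M$ large.
Then $d_1,\dots,d_m$ are positive and distinct, and the set $Z$ of nonzero roots of $f(sx^d)$ is $k$-rigid.
For $\lambda\in Z$, the matrix $X_\lambda=X(s\lambda^d)$ is invertible and lies in the kernel of $L(s\lambda^d)$.
Put
\begin{equation*}
h_n=\sum_{\lambda\in Z}\lambda^nX_\lambda .
\end{equation*}
The set $Z$ is closed under conjugation and $X(sx^d)\in\bbH[x]$, so $h_n\in\bbH$.
With $s_0=1$ and $d_0=0$, we have $\sum_is_i\mu_ih_{n+d_i}\nu_i=0$, a double-sided LRR of weight $t$.

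Let $R$ be a left or a right LRR of $h$.
Then $R(\lambda)X_\lambda=0$ or $X_\lambda R(\lambda)=0$, so $R(\lambda)=0$, for every $\lambda\in Z$.
A nonzero real component of $R$ thus vanishes on $Z$, and by rigidity its weight exceeds $k$.
Together with Proposition \ref{prop:doubleupper}, this gives $\tL(h)=\tR(h)=\binom{t+3}4$.
\end{proof}

\section{Discussions}\label{sec:discussion}

\paragraph{The cost of changing side}
Theorem \ref{thm:main} puts a lower bound on any answer to the switching question of \cite{FFL}.
A rule that converts left LRRs with $t$ terms into right LRRs must sometimes return $\binom{t+1}2$ terms.
This holds even if the rule uses the initial values and raises the order arbitrarily.
The rule $P\mapsto\overline PP$, which ignores the initial values, is therefore optimal in the worst case.
If the order must stay minimal, no bound in terms of $t$ exists.

\begin{example}\label{ex:dense}
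Let $F\ge2$, $\zeta=e^{2\pi\ci/F}$ and $\lambda\in\Ci$ with $\lambda^F\notin\bbR$.
The sequence
\begin{equation*}
h_n=\lambda^n\cj+\sum_{j=1}^{F-1}(\lambda\zeta^j)^n
\end{equation*}
has the left LRR $x^F-\lambda^F$, of weight $2$.
Since $\cj c=\overline c\,\cj$ for $c\in\Ci$, it also has the right LRR $(x^F-\lambda^F)(x-\overline\lambda)/(x-\lambda)$, whose $F+1$ coefficients are all nonzero.
The numbers $\lambda\zeta^j$ and their conjugates are distinct, so real polynomials isolate the $F$ summands of $h$.
In a left LRR $R_1+\cj R_2$ with $R_1,R_2\in\Ci[x]$, both $R_1$ and $R_2$ must then vanish at every $\lambda\zeta^j$.
Hence the rank is $F$, and the right LRR above is the only monic one of that order.
\end{example}

\paragraph{Finite matrices}
The $F\times(F+1)$ Hankel matrix of Example \ref{ex:dense} has $\kL=1$ and $\kR=F$, by the argument of Corollary \ref{cor:finite}.
Finite matrices thus realize every pair in \eqref{eq:region}, but they can also violate these inequalities when there are too few columns to contain $\overline PP$.
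This is why Theorem \ref{thm:main} is stated for $\bfH_\infty$.

\paragraph{The order of the extremal sequences}
Proposition \ref{prop:transfer} rests on compactness and gives no bound on $M$.
Consequently, the sequences in Case 3 of Theorem \ref{thm:main} and in part 2 of Theorem \ref{thm:double} come with no bound on their rank.
A sequence with $\tR(h)=\binom{t+1}2$ has rank at least $\binom{t+1}2-1$, by Theorem \ref{thm:FFL}.
We leave open whether a rank polynomial in $t$ is compatible with $\tL(h)=t$ and $\tR(h)=\binom{t+1}2$.

\end{document}
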